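# Sharing All Cores of a Stationary Tensor Train: Quasi-Optimal Rounding and Gapped Ground States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Extended Tensor Train (ETT) format in which all modes use the same factor and the same core, so that storage does not grow with the order $d$. We approximate *stationary* tensors: windows of length $d$, with both boundary indices kept, of an infinite train with identical cores of arbitrary, possibly infinite, size. For these tensors, complete sharing costs only constant factors. If an ETT with unrelated cores and factors, TT ranks $r$ and Tucker ranks $s$ has error $e>0$, then one core and one factor with ranks $2r$ and $8s$ give error at most $4e$. For inputs of finite size, the approximation is computed in polynomial time up to an arbitrarily small additive tolerance. A second rounding returns a train that is itself stationary. It implies that a pure, translation-invariant limit of uniformly gapped, unique ground states of nearest-neighbour spin chains is approximated on $d$ sites to accuracy $\varepsilon$ by an injective uniform matrix product state of bond dimension $(d/\varepsilon)^{o(1)}$.

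## 1 Introduction

The Tensor Train (TT) format stores a tensor as a chain of small cores (Oseledets, 2011), and the ETT format attaches a Tucker factor to each core. Molozhavenko and Rakhuba (2025) introduced the Shared-Factor ETT (SF-ETT) format, in which several factors coincide. They proved that SVD-based rounding is quasi-optimal, with a constant of order $d$, relative to the best tensor with the same sharing. Their experiments suggest more: for functions and ground states that look alike in all modes, sharing loses little even against the *unshared* format.

We ask whether this can be proved, and whether it remains true when the cores are shared too. Storage then no longer depends on $d$. Some homogeneity must be assumed, since $e_1\otimes\dots\otimes e_d$ has rank one but needs a shared factor of rank $d$. We assume stationarity, that is, translation invariance along an infinite chain.

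Sharing cores raises new difficulties. One core enters the tensor $d$ times, so it cannot be constructed mode by mode. Any train can be given a single core by storing the position in the rank index, but this multiplies the rank by about $d$. Truncating singular values preserves sharing, but it can lose a factor of order $\sqrt d$ and it destroys stationarity.

**Contributions.** For stationary tensors, we prove that sharing all cores and factors costs a factor $2$ in the TT rank, $8$ in the Tucker rank and $4$ in the error (Theorem 1). The comparison is with the best ETT *without any sharing*. The constants do not depend on the order, the mode size or any correlation length. The core is obtained from a semidefinite program and a matrix analogue of the fact that the positive part of a subharmonic function is subharmonic.

We then give an explicit rounding that preserves stationarity exactly (Theorem 6). For mode size $n$, it has size at most $9nk$, and its error on windows of every length is controlled by the singular values beyond the $k$-th. For pure, translation-invariant limits of uniformly gapped, unique ground states, this gives injective uniform matrix product states of size $\exp(C\log^\alpha(d/\varepsilon))$ for every $\alpha>3/4$ (Theorem 8). The earlier translation-invariant bounds known to us grow at least linearly in $d/\varepsilon$.

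**Outline.** Section 2 reviews earlier work, and Section 3 defines the formats. Section 4 develops the quasi-optimal rounding. Section 5 constructs stationary approximations, and Section 6 applies them to the eigenvalue problem. A perturbation lemma is proved in Appendix A.

## 2 Related work

The TT-SVD bound is due to Oseledets (2011); see also Verstraete and Cirac (2006). The analogous Tucker bound is tight (Fahrbach and Ghadiri, 2025). Mahankali et al. (2022) reach relative error $1+\varepsilon$ with ranks enlarged by a factor $O(d\varepsilon^{-1}\log d)$. Cedillo Vayson de Pradenne and Cotler (2026) compress tensors while controlling overlaps with low-rank trains. These methods do not impose equal cores. Peshekhonov et al. (2024) share Tucker factors, and Obukhov et al. (2020) share a basis for TT cores.

Infinite trains with one core are called uniform matrix product states (Fannes et al., 1992; Pérez-García et al., 2007). They are usually truncated by discarding singular values (Orús and Vidal, 2008) or by local optimization (Vanhecke et al., 2021). Balle et al. (2019) bound the error of singular value truncation for weighted automata, where it is summed over all lengths.

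Gapped ground states have local approximations of subpolynomial rank when the cores may depend on the site (Arad et al., 2013; Huang, 2019). Schuch and Verstraete (2017) and Dalzell and Brandão (2019) obtain translation-invariant approximations by superposing shifted blocks, at the cost of a factor of order $d/\varepsilon$ in the rank.

Two of our techniques are adapted from other settings. Lemma 3 uses the linear fractional transformations of indefinite inner product theory, familiar from Hankel-norm approximation (Glover, 1984). Inequality (9) follows the analysis of Frequent Directions (Liberty, 2013; Ghashami et al., 2016).

## 3 Preliminaries

Entries are complex. We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the Frobenius, spectral and trace norms, and $\preceq$ for the semidefinite order. Infinite matrices are bounded operators on $\ell^2$. We repeatedly use the lemma of Douglas (1966):

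$$KK^*\preceq LL^*\iff K=LT\ \text{ for some }T\text{ with }\|T\|_2\le1. \tag{1}$$

For finite matrices one may take $T=L^\dagger K$. Running times count arithmetic operations, with an SVD charged at cubic cost.

### 3.1 Stationary tensor trains

**Definition 1.** Let $n\ge2$ and $1\le D\le\infty$. A *stationary train of size $D$* consists of $D\times D$ matrices $A_1,\dots,A_n$ and $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$, with $\lambda_1\ge\lambda_2\ge\dots>0$, such that

$$\sum_iA_iA_i^*=I,\qquad \sum_iA_i^*\Lambda^2A_i=\Lambda^2,\qquad \operatorname{tr}\Lambda^2=1. \tag{2}$$

Every finite uniform matrix product state with an irreducible transfer map can be brought to this form by a scaling and a similarity. Put

$$\Phi(Q)=\sum_iA_iQA_i^*,\qquad \langle Q\rangle=\operatorname{tr}(\Lambda^2Q).$$

Then $\Phi(I)=I$ and $\langle\Phi(Q)\rangle=\langle Q\rangle$. The train is *primitive*, or injective, if $D<\infty$ and $\Phi^t(Q)\to\langle Q\rangle I$ for every $Q$.

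For a word $w=(i_1,\dots,i_d)$ write $A_w=A_{i_1}\cdots A_{i_d}$. The *window* of length $d$ is

$$\mathcal X_d(w)=\Lambda A_w.$$

This is a unit tensor with $d$ physical modes of size $n$ and two boundary modes of size $D$. Its $j$-th unfolding, $0\le j\le d$, has the left boundary index and $i_1,\dots,i_j$ as row indices. Every unfolding has the nonzero singular values $\lambda_1,\lambda_2,\dots$. We set $\tau_k=\sum_{j>k}\lambda_j^2$.

Contracting the boundary modes gives the *marginal* $\rho_d(w,w')=\operatorname{tr}(\mathcal X_d(w)\mathcal X_d(w')^*)$. For an operator $M$ on $d$ consecutive modes, let $\omega(M)=\operatorname{tr}(\rho_dM)$. By (2),

$$\omega(I\otimes M)=\omega(M\otimes I)=\omega(M). \tag{3}$$

### 3.2 Extended Tensor Train formats

Let $\mathrm{ETT}(r,s)$ be the set of tensors of the same shape as $\mathcal X_d$ whose $d+1$ unfoldings have rank at most $r$ and whose $d$ physical matricizations have rank at most $s$. Nothing is shared in this format. Its best error is

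$$e_d(r,s)=\inf_{\mathcal Y\in\mathrm{ETT}(r,s)}\|\mathcal X_d-\mathcal Y\|_F.$$

**Definition 2.** A *uniform ETT tensor* of ranks $(k,m)$ has the form

$$\mathcal Y(w)=FB_wG,\qquad B_i=\sum_{a=1}^mU_{ia}W_a,$$

with one core $W_1,\dots,W_m\in\mathbb C^{k\times k}$, one factor $U\in\mathbb C^{n\times m}$, and boundary matrices $F\in\mathbb C^{D\times k}$, $G\in\mathbb C^{k\times D}$.

It has $k^2m+nm+2kD$ parameters, whatever the value of $d$.

## 4 Rounding in the uniform ETT format

**Theorem 1.** *Let $\mathcal X_d$ be a window of a stationary train, let $d,r,s\ge1$, and let $0<\zeta<1$. There is a uniform ETT tensor $\mathcal Y$ of ranks at most $(2r,8s)$ such that*

$$\|\mathcal X_d-\mathcal Y\|_F^2\le15\,e_d(r,s)^2+\zeta.$$

*If $D<\infty$, Algorithm 1 computes it in time polynomial in $n$, $d$, $D$ and $\log(1/\zeta)$.*

If $e_d(r,s)>0$, a sufficiently small $\zeta$ gives the constant $4$. We may assume $r\le D$ and $s\le n$. The core and the factor are constructed separately.

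### 4.1 The shared core

Consider the semidefinite program

$$\begin{aligned}\text{minimize}\quad&3\langle Q\rangle+2d\langle E\rangle\\ \text{subject to}\quad&0\preceq Q\preceq I,\quad 0\preceq E\preceq I,\\ &\operatorname{tr}(I-Q)\le r,\quad \Phi(Q)\preceq Q+E.\end{aligned} \tag{4}$$

It does not refer to positions in the train, yet it relaxes the unshared problem.

**Lemma 2.** *The infimum in (4) is at most $5e_d(r,n)^2$.*

*Proof.* Let $\mathcal Y\in\mathrm{ETT}(r,n)$. Let $\Pi_j$ be the orthogonal projector, acting from the right, onto the row space of its $j$-th unfolding. Each row of unfolding $j-1$ is a concatenation of $n$ rows of unfolding $j$. Hence $\Pi_{j-1}\preceq I_n\otimes\Pi_j$.

The block row $\mathbf A_t=[A_w]_{|w|=t}$ has orthonormal rows, and $\mathbf A_{t+1}=[A_1\mathbf A_t,\dots,A_n\mathbf A_t]$. Therefore the matrices $Q_j=I-\mathbf A_{d-j}\Pi_j\mathbf A_{d-j}^*$ satisfy

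$$0\preceq Q_j\preceq I,\qquad \operatorname{tr}(I-Q_j)\le r,\qquad \Phi(Q_j)\preceq Q_{j-1}.$$

It follows that

$$\langle Q_j\rangle\le\langle Q_0\rangle=\|\Lambda\mathbf A_d(I-\Pi_0)\|_F^2\le\|\mathcal X_d-\mathcal Y\|_F^2.$$

Take $Q=(Q_1+\dots+Q_d)/d$ and $E=Q_0/d$. Then $\Phi(Q)\preceq(Q_0+\dots+Q_{d-1})/d\preceq Q+E$. The pair is feasible, and its objective is at most $5\|\mathcal X_d-\mathcal Y\|_F^2$. ∎

The matrix $I-2Q$ has few positive eigenvalues. Its spectral positive part need not inherit the constraint involving $\Phi$, because $x\mapsto\max(x,0)$ is not operator monotone. The next lemma supplies a substitute of the same rank.

**Lemma 3.** *Let $R$ be Hermitian, with $\|R\|_2\le1$ and a positive part of finite rank $k$. Suppose $R\preceq\Phi(R)+E_0$ with $E_0\succeq0$. For all $\eta,\xi\in(0,1)$ there is a matrix $Z$ with $k$ columns such that $S=ZZ^*$ satisfies*

$$R\preceq S\preceq(\eta+\xi)I+(1-\eta)\Phi(S)+E_0.$$

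*It is obtained from $O(\eta^{-1}\log(2/(\eta\xi)))$ steps of iteration (6).*

*Proof.* Write $R=Z_+Z_+^*-Z_-Z_-^*$, where $Z_+$ has $k$ columns and $\|Z_\pm\|_2\le1$. Put

$$c=\sqrt{1-\eta},\qquad J=(\eta I+E_0)^{1/2},\qquad \mathbf Z_\pm=c\,[A_1Z_\pm,\dots,A_nZ_\pm].$$

Then

$$Z_+Z_+^*-c^2Z_-Z_-^*=\eta Z_+Z_+^*+c^2R\preceq J^2+\mathbf Z_+\mathbf Z_+^*-\mathbf Z_-\mathbf Z_-^*.$$

By (1), there is a contraction $T=(T_{ab})$ with $3\times2$ blocks such that

$$[Z_+,\ \mathbf Z_-]=[cZ_-,\ \mathbf Z_+,\ J]\,T. \tag{5}$$

For a matrix $\Gamma$ of compatible size with $\|\Gamma\|_2<1$, define

$$\Delta_\Gamma=(I-\Gamma^*\Gamma)^{1/2},\qquad Z_\Gamma=(Z_+-Z_-\Gamma)\Delta_\Gamma^{-1},\qquad S_\Gamma=Z_\Gamma Z_\Gamma^*.$$

We have $Z_+=Z_-\Gamma+Z_\Gamma\Delta_\Gamma$, and the column $\binom{\Gamma}{\Delta_\Gamma}$ is an isometry. So (1) gives $S_\Gamma\succeq R$ for every $\Gamma$.

Write $\boldsymbol\Gamma=I_n\otimes\Gamma$, $\boldsymbol\Delta=I_n\otimes\Delta_\Gamma$ and $\mathbf Z_\Gamma=c[A_1Z_\Gamma,\dots,A_nZ_\Gamma]$. Then $\mathbf Z_+=\mathbf Z_-\boldsymbol\Gamma+\mathbf Z_\Gamma\boldsymbol\Delta$. Consider the iteration

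$$\Gamma\mapsto\Gamma'=c\,\mathcal F(\Gamma),\qquad \mathcal F(\Gamma)=T_{11}+T_{12}\boldsymbol\Gamma(I-T_{22}\boldsymbol\Gamma)^{-1}T_{21}. \tag{6}$$

Given $u\in\mathbb C^k$, let $y=(I-T_{22}\boldsymbol\Gamma)^{-1}T_{21}u$. Then $T(u,\boldsymbol\Gamma y)=(x,y,h)$, with $x=\mathcal F(\Gamma)u$ and $h$ linear in $u$. Since $T$ is a contraction,

$$|x|^2+|\boldsymbol\Delta y|^2+|h|^2\le|u|^2.$$

Thus $\|\mathcal F(\Gamma)\|_2\le1$ and $|\boldsymbol\Delta y|^2+|h|^2\le|\Delta_{\Gamma'}u|^2$. Applying (5) to $(u,\boldsymbol\Gamma y)$ gives

$$Z_{\Gamma'}\Delta_{\Gamma'}u=Z_+u-cZ_-x=\mathbf Z_\Gamma\boldsymbol\Delta y+Jh.$$

So $Z_{\Gamma'}$ is $[\mathbf Z_\Gamma,J]$ times a contraction, and

$$S_{\Gamma'}\preceq c^2\Phi(S_\Gamma)+J^2. \tag{7}$$

It remains to prove convergence. For complex $|z|<1$, let $\Gamma_0(z)=0$ and $\Gamma_{t+1}(z)=z\mathcal F(\Gamma_t(z))$, with $T$ fixed. These functions are holomorphic, and $\|\Gamma_t(z)\|_2\le|z|$. By induction, $\Gamma_{t+1}-\Gamma_t$ vanishes to order $t+1$ at zero. The Schwarz lemma yields

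$$\|\Gamma_{t+1}(c)-\Gamma_t(c)\|_2\le2c^{t+1}.$$

On the ball $\|\Gamma\|_2\le c$, we have $\|Z_+-Z_-\Gamma\|_2\le2$ and $\|\Delta_\Gamma^{-2}\|_2\le\eta^{-1}$. Hence $\Gamma\mapsto S_\Gamma$ is Lipschitz there with constant $12\eta^{-2}$. Once $24\eta^{-2}c^{t+1}\le\xi$, the iterate $\Gamma=\Gamma_t(c)$ satisfies $S_\Gamma\preceq S_{\Gamma'}+\xi I$. Together with (7), this proves the claim for $Z=Z_\Gamma$. ∎

**Proposition 4.** *For $0<\zeta<1$ there are $k<2r$, matrices $B_1,\dots,B_n\in\mathbb C^{k\times k}$ and boundary matrices $F,G$ with*

$$\sum_{|w|=d}\|\mathcal X_d(w)-FB_wG\|_F^2\le5e_d(r,n)^2+\zeta.$$

*Proof.* By Lemma 2, choose $(Q,E)$ feasible for (4) with objective at most $5e_d(r,n)^2+\zeta/2$. Let $R=I-2Q$. Since $I-Q\succeq0$ has trace at most $r$, the positive part of $R$ has rank $k<2r$. Also $R\preceq\Phi(R)+2E$.

Apply Lemma 3 with $E_0=2E$, $\eta=1/(2d)$ and $\xi=\zeta/(2d)$. From $S\succeq R$ we get $I\preceq S+2Q$, and hence $I\preceq\Phi(S)+2\Phi(Q)$. Substituting this into the term $\eta I$ gives

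$$S\preceq\Phi(S)+E_1,\qquad E_1=2\eta\Phi(Q)+2E+\xi I.$$

By (1), there are $B_0,B_1,\dots,B_n$ with $\sum_{i=0}^nB_iB_i^*\preceq I$, and $G,G'$ with $G^*G+G'^*G'\preceq I$, such that

$$Z=\sum_{i=1}^nA_iZB_i^*+E_1^{1/2}B_0^*,\qquad I=ZG+(2Q)^{1/2}G'. \tag{8}$$

Set $F=\Lambda Z$. For words $w$ in the letters $1,\dots,n$, form the block rows

$$\mathbf H=\Lambda\big[(A_wZ)_{|w|=d},\ (A_wE_1^{1/2})_{|w|<d}\big],\qquad \mathbf B=\big[(B_w)_{|w|=d},\ (B_wB_0)_{|w|<d}\big].$$

Iterating the first identity in (8) gives $F=\mathbf H\mathbf B^*$. Induction on $d$ gives $\mathbf B\mathbf B^*\preceq I$. Stationarity gives $\|\mathbf H\|_F^2=\langle S\rangle+d\langle E_1\rangle$, while $\|F\|_F^2=\langle S\rangle$. Consequently,

$$\sum_{|w|=d}\|\Lambda A_wZ-FB_w\|_F^2\le\|\mathbf H-F\mathbf B\|_F^2\le\|\mathbf H\|_F^2-\|F\|_F^2=d\langle E_1\rangle.$$

By the second identity in (8),

$$\mathcal X_d(w)-FB_wG=\big[\Lambda A_wZ-FB_w,\ \Lambda A_w(2Q)^{1/2}\big]\binom{G}{G'}.$$

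The total squared error is therefore at most

$$d\langle E_1\rangle+2\langle Q\rangle=3\langle Q\rangle+2d\langle E\rangle+\zeta/2.\qquad∎$$

### 4.2 The shared factor

For $\delta>0$, define a sweep through the physical modes. Start from $\mathcal X^0=\mathcal X_d$. At step $j$, let $X$ be the mode-$j$ matricization of $\mathcal X^{j-1}$ and put

$$K_j=XX^*,\qquad M_j=K_j(K_j+\delta I)^{-1}.$$

Obtain $\mathcal X^j$ by replacing $X$ with $M_j^{1/2}X$. Let $\mu(\delta)=\sum_{j=1}^d\operatorname{tr}M_j$.

**Proposition 5.** *For $0<\zeta<1$ there is an orthogonal projector $\Pi$ on $\mathbb C^n$ of rank less than $8s$ such that*

$$\|\mathcal X_d-\Pi^{\otimes d}\mathcal X_d\|_F^2\le10e_d(r,s)^2+\zeta.$$

*Proof.* Step $j$ reduces the squared norm by $\operatorname{tr}(K_j(I-M_j))=\delta\operatorname{tr}M_j$. Thus

$$1-\omega(M_1\otimes\dots\otimes M_d)=\delta\mu(\delta).$$

We first show that

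$$\delta\,(\mu(\delta)-sd)\le e_d(r,s)^2. \tag{9}$$

Let $\mathcal Y$ have all physical mode ranks at most $s$. Let $Y$ be its mode-$j$ matricization and $P$ the projector onto the row space of $Y$. Replace $Y$ by $M_j^{1/2}XP$. This matrix is a left multiple of $Y$, so no mode rank increases. Since $X^*(I-M_j)X\preceq\delta I$,

$$\begin{aligned}\|M_j^{1/2}X(I-P)\|_F^2&=\|X(I-P)\|_F^2-\operatorname{tr}\big(X^*(I-M_j)X(I-P)\big)\\&\le\|X-Y\|_F^2-\delta\operatorname{tr}M_j+\delta s.\end{aligned}$$

Summing over $j$ and taking the infimum over the initial $\mathcal Y$ proves (9).

Next we show that $I\succeq M_1\succeq\dots\succeq M_d$. Suppose this holds up to $M_j$. For $v\in\mathbb C^n$, (3) gives

$$\begin{aligned}v^*K_{j+1}v&=\omega(M_1\otimes\dots\otimes M_j\otimes vv^*)\\&\le\omega(I\otimes M_1\otimes\dots\otimes M_{j-1}\otimes vv^*)=v^*K_jv.\end{aligned}$$

The map $K\mapsto I-\delta(K+\delta I)^{-1}$ is operator monotone, so $M_{j+1}\preceq M_j$.

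Note that $\mu(1)\le d$. Among $1,\,4/5,\,(4/5)^2,\dots$, choose the first $\delta$ for which either $\mu(4\delta/5)>2sd$ or $8sd\delta\le\zeta$. Then $\mu(\delta)\le2sd$. In the first case, (9) applied at $4\delta/5$ gives $8sd\delta\le10e_d(r,s)^2$.

Let $j_0=\lfloor d/2\rfloor+1$ and $M=M_{j_0}$. By monotonicity, $\operatorname{tr}M\le2sd/j_0<4s$. Let $\Pi$ be the spectral projector of $M$ for $[1/2,1]$. Its rank is less than $8s$.

For $h=\lceil d/2\rceil$ we have

$$M_1\otimes\dots\otimes M_d\preceq I^{\otimes(d-h)}\otimes M^{\otimes h},\qquad I-\Pi^{\otimes h}\preceq2(I-M^{\otimes h}).$$

The second inequality is checked in an eigenbasis of $M$. Hence $1-\omega(\Pi^{\otimes h})\le2\delta\mu(\delta)$. Two windows of length $h$ cover all $d$ modes, and the associated projectors commute. So

$$1-\omega(\Pi^{\otimes d})\le4\delta\mu(\delta)\le8sd\delta.\qquad∎$$

### 4.3 The rounding algorithm

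> **Algorithm 1** Uniform ETT rounding
>
> **Require:** a finite stationary train, $d,r,s$ and $\zeta$.
>
> **Ensure:** a uniform ETT tensor of ranks at most $(2r,8s)$.
>
> 1. Find a feasible pair for (4) within $\zeta/4$ of the optimum.
> 2. Run (6) for $R=I-2Q$ and $E_0=2E$, with $\eta=1/(2d)$ and $\xi=\zeta/(4d)$, to obtain $Z$.
> 3. Compute $B_1,\dots,B_n$ and $G$ from (8), and set $F=\Lambda Z$.
> 4. Compute $\Pi=UU^*$ as in Proposition 5, with tolerance $\zeta/2$.
> 5. Return $F$, $G$, $U$ and $W_a=\sum_i\overline{U_{ia}}B_i$.

*Proof of Theorem 1.* Apply Propositions 4 and 5 with tolerance $\zeta/2$. Let $\mathcal Y'(w)=FB_wG$. The tensor $\mathcal Y=\Pi^{\otimes d}\mathcal Y'$ is uniform, with the core given in step 5. By orthogonality and $e_d(r,n)\le e_d(r,s)$,

$$\|\mathcal X_d-\mathcal Y\|_F^2\le\|(I-\Pi^{\otimes d})\mathcal X_d\|_F^2+\|\mathcal X_d-\mathcal Y'\|_F^2\le15e_d(r,s)^2+\zeta.$$

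Suppose $D<\infty$. The feasible set of (4) is bounded and contains a ball of radius $\Omega(1/D)$ around $Q=(1-\frac1{2D})I$, $E=I/2$. An interior-point method therefore performs step 1 in polynomial time. Step 2 takes $O(d\log(2d/\zeta))$ iterations. Step 4 takes $O(\log(2sd/\zeta))$ sweeps, each carried out by TT contractions without forming $\mathcal X_d$. ∎

**Remark 1.** Singular value truncation has no constant independent of $d$, even with enlarged ranks. A stationary Markov chain with transitions $p_{xy}$ and distribution $\pi$ defines a train by $A_{(x,y)}=\sqrt{p_{xy}}\,e_xe_y^*$ and $\Lambda^2=\operatorname{diag}\pi$. If only some states are kept, the squared error is the probability that the path visits another state.

Fix $k\ge2$. Let states $2,\dots,k$ be absorbing, each with weight $2p$. On the remaining component, draw states $0$ and $1$ independently with probabilities $1-p$ and $p$. As $p\to0$, truncation to rank $k$ discards state $1$ and has squared error asymptotic to $(d+1)p$. Keeping states $0$ and $1$ uses rank $2$ and has squared error $2(k-1)p$.

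## 5 Rounding to a stationary train

The output of Algorithm 1 has boundary matrices and need not satisfy (2). On an infinite chain we want an output that does. Truncating and renormalizing is not enough. If a train is a direct sum of two components and only one is truncated, the dominant eigenvector of the transfer map selects the other, however small $\tau_k$ is. We instead return the lost weight through a few additional states.

Call matrices $C_1,\dots,C_n$ *balanced* if

$$\sum_iC_iC_i^*=\sum_iC_i^*C_i.$$

For a stationary train, $C_i=\Lambda A_i$ is balanced, and both sums equal $\Lambda^2$. Conversely, a nonzero finite balanced tuple defines a stationary train. One normalizes the common sum to a matrix $\Lambda^2$ of trace one, restricts to its support and sets $A_i=\Lambda^{-1}C_i$.

**Theorem 6.** *Let a stationary train and an integer $1\le k<D$ be given, and put $q=\lceil\log_2(nk)\rceil$. There is a stationary train with the same mode size $n$ and size at most $9nk$ whose marginals satisfy*

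$$\|\rho_d-\rho'_d\|_1\le4\sqrt{(d+2q+1)\,\tau_k}\qquad\text{for all }d\ge1.$$

Since $\tau_k\le e_d(k,n)^2$, this is a stationary counterpart of the TT-SVD estimate.

*Proof.* Let $P$ project onto the first $k$ coordinates, and put $P^\perp=I-P$, $\Lambda_k=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $C_i=\Lambda A_i$. Let $\mathcal L$ be the span of the ranges of all $P^\perp C_iP$, and $\mathcal R$ the span of the ranges of all $P^\perp C_i^*P$. Both have dimension at most $nk$. With $P_{\mathcal L},P_{\mathcal R}$ the orthogonal projectors onto them, define

$$C_i'=(P+P_{\mathcal L})\,C_i\,(P+P_{\mathcal R}).$$

Then $C_i'P=C_iP$ and $PC_i'=PC_i$. It follows that $\sum_iC_i'C_i'^*P=\Lambda^2P=\sum_iC_i'^*C_i'P$. Hence the two Gram matrices are block diagonal:

$$\sum_iC_i'C_i'^*=\Lambda_k^2\oplus\sigma_{\mathcal L},\qquad \sum_iC_i'^*C_i'=\Lambda_k^2\oplus\sigma_{\mathcal R}.$$

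Their traces are equal and at most one. So $\operatorname{tr}\sigma_{\mathcal L}=\operatorname{tr}\sigma_{\mathcal R}=:\nu\le\tau_k$.

From now on, regard $\mathcal L$ and $\mathcal R$ as separate orthogonal summands, each padded to dimension $2^q$. Index an eigenbasis $e_u$ of $\sigma_{\mathcal R}$, with eigenvalues $p_u$, by binary words $u$ of length $q$. Do the same for $\sigma_{\mathcal L}$, with vectors $f_u$ and eigenvalues $p_u'$.

For shorter words, introduce new orthonormal vectors $e_u$ and $f_u$, identifying only $e_\emptyset=f_\emptyset$. Define $p_u=p_{u0}+p_{u1}$ and $p'_u=p'_{u0}+p'_{u1}$, so that $p_\emptyset=p'_\emptyset=\nu$. For $b\in\{0,1\}$ set

$$\tilde C_{b+1}=C'_{b+1}+\sum_{|u|<q}\sqrt{p_{ub}}\;e_{ub}e_u^*+\sum_{|u|<q}\sqrt{p'_{ub}}\;f_uf_{ub}^*.$$

Put $\tilde C_i=C_i'$ for $i>2$. The three summands have mutually orthogonal row supports and mutually orthogonal column supports, so their Gram matrices add. Both $\sum_i\tilde C_i\tilde C_i^*$ and $\sum_i\tilde C_i^*\tilde C_i$ equal

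$$\tilde\Lambda^2=\Lambda_k^2\oplus\sum_{0\le|u|\le q}p_ue_ue_u^*\oplus\sum_{1\le|u|\le q}p'_uf_uf_u^*.$$

The tuple is therefore balanced. Its size is less than $k+2^{q+2}\le9nk$, and the weight outside the first $k$ coordinates is $(2q+1)\nu$.

Let $\tilde A_i=\tilde\Lambda^\dagger\tilde C_i$, and let $\tilde{\mathcal X}_t(w)=\tilde\Lambda\tilde A_w$ be the unnormalized windows of the new train. Since $P\tilde A_iP=PA_iP$, both trains have the same truncated windows

$$\mathcal Z_t(w)=\Lambda PA_{i_1}P\cdots A_{i_t}P.$$

Put $a_t=\|\mathcal X_tP-\mathcal Z_t\|_F^2$, so that $a_0=0$. We have

$$\mathcal X_t(wi)P-\mathcal Z_t(wi)=\big(\mathcal X_{t-1}(w)-\mathcal Z_{t-1}(w)\big)A_iP,\qquad \|\mathcal X_tP^\perp\|_F^2=\tau_k.$$

Together with (2), this gives $a_t\le a_{t-1}+\tau_k$. Thus $\|\mathcal X_d-\mathcal Z_d\|_F^2\le(d+1)\tau_k$.

For the new train, $\tilde A_iP=(P+P_{\mathcal L})\tilde A_iP$. Only the weight on $\mathcal L$ enters the same recursion, so $\tilde a_t\le\tilde a_{t-1}+\nu$. Thus $\|\tilde{\mathcal X}_d-\mathcal Z_d\|_F^2\le(d+2q+1)\nu$.

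Embed the boundary spaces of both trains in a common space, identifying their first $k$ coordinates. Then

$$\|\mathcal X_d-\tilde{\mathcal X}_d\|_F\le2\sqrt{(d+2q+1)\tau_k}.$$

This bounds the sine of the angle between the two tensors. The trace distance between the associated rank-one projectors is twice that sine, and tracing out the boundary modes does not increase it. ∎

Riemannian methods for infinite chains work on the smooth manifold of primitive trains (Haegeman et al., 2014). The output can be moved onto this manifold.

**Lemma 7.** *For every finite stationary train, every $d$ and every $\varepsilon>0$, there is a primitive train of the same size with $\|\rho_d-\rho_d'\|_1\le\varepsilon$.*

The proof is in Appendix A.

## 6 Eigenvalue problem

Consider nearest-neighbour Hamiltonians $H_N$ on sites $-N,\dots,N$, with local dimension $n$ and terms of norm at most one. Assume that each has a unique ground state and a gap of at least $\gamma>0$. Assume also that the ground states converge, on every finite set of sites, to a pure translation-invariant state $\omega$ with marginals $\rho_d$.

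**Theorem 8.** *Under these assumptions, for every $\alpha>3/4$ there is $C=C(n,\gamma,\alpha)$ with the following property. For all $d\ge1$ and $0<\varepsilon\le1/2$, some primitive stationary train of size at most*

$$\exp\big(C\log^\alpha(d/\varepsilon)\big)$$

*satisfies $\|\rho_d-\rho'_d\|_1\le\varepsilon$.*

Taking $d=2$ shows that, for a translation-invariant interaction, the error in the energy per site attainable with one core decays faster than every power of its size.

We use two known results.

(a) At every cut of the ground state of $H_N$, the entanglement entropy is bounded in terms of $n$ and $\gamma$. For $0<\tau\le1/2$, the squared singular values beyond the first $\kappa(\tau)=\lceil\exp(C_0\log^\alpha(1/\tau))\rceil$ sum to at most $\tau$, where $C_0=C_0(n,\gamma,\alpha)$ (Arad et al., 2013, 2017).

(b) A pure state of the infinite chain with bounded interval entropies is given by a unit vector $\Omega\in\mathcal H_L\otimes\mathcal H_R$. The observables on sites $\le0$ act irreducibly on $\mathcal H_L$, and those on sites $\ge1$ act irreducibly on $\mathcal H_R$ (Matsui, 2013).

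*Proof.* We may assume $\alpha<1$. An interval has two cuts. By (a), its entropy is bounded, and the $\kappa(\tau)^2$ largest eigenvalues of its marginal sum to at least $1-2\tau$. For the latter claim, project the two exterior parts onto their leading $\kappa(\tau)$ singular vectors. Both properties pass to the limit $N\to\infty$, so (b) applies. Let $\sigma_L$ and $\sigma$ be the reduced states of $\Omega$ on $\mathcal H_L$ and $\mathcal H_R$.

We first recall why $\omega$ is a stationary train. Separating site $1$ gives $\mathcal H_R=\mathbb C^n\otimes\mathcal H'$, where the observables on sites $\ge2$ act irreducibly on $\mathcal H'$. After a shift, $\mathcal H'$ and $\mathcal H_R$ carry irreducible representations of the same algebra. By translation invariance they have a normal state in common, so they are equivalent.

This yields a unitary $V=\sum_ie_i\otimes V_i$ from $\mathcal H_R$ to $\mathbb C^n\otimes\mathcal H_R$ with $\sum_iV_i\sigma V_i^*=\sigma$. The support of $\sigma$ is invariant under the $V_i$. Restrict to it, and in an eigenbasis of $\sigma$ set $A_i=V_i^\top$ and $\Lambda=\sigma^{1/2}$. Then (2) holds, and the marginals of this train are the $\rho_d$.

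Next we bound $\tau_k$. Separating sites $1,\dots,t$ and tracing them out gives a density matrix $\chi_t$ on $\mathcal H_L\otimes\mathcal H_R$. It has the nonzero eigenvalues of $\rho_t$, and its two marginals are $\sigma_L$ and $\sigma$. Pure states cluster (Bratteli and Robinson, 1987, Section 2.6), so

$$\operatorname{tr}\big(\chi_t(x\otimes y)\big)\to\operatorname{tr}(\sigma_Lx)\operatorname{tr}(\sigma y)$$

for local observables $x,y$. Density matrices with two prescribed marginals form a compact set in trace norm, and local observables are weakly dense. Hence $\chi_t\to\sigma_L\otimes\sigma$ in trace norm.

The $k$ largest eigenvalues of $\sigma_L\otimes\sigma$ sum to at most $\lambda_1^2+\dots+\lambda_k^2$. Therefore $\tau_k\le2\tau$ for $k=\kappa(\tau)^2$.

If $D\le k$, apply Lemma 7 directly. Otherwise, Theorem 6 gives size at most $9nk$ and error at most

$$4\sqrt{2\tau\,\big(d+C_1\log(1/\tau)\big)},$$

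with $C_1=C_1(n,\gamma,\alpha)$. This is at most $\varepsilon/2$ for $\tau=c_1(\varepsilon/d)^3$ and a sufficiently small $c_1=c_1(n,\gamma,\alpha)$. Lemma 7, with tolerance $\varepsilon/2$, makes the train primitive. ∎

## 7 Conclusion

For stationary tensors, one core and one factor approximate as well as $d$ unrelated ones, up to absolute constants in the ranks and the error. For the gapped ground states of Section 6, one primitive core achieves the subpolynomial rank previously known for site-dependent cores.

The two roundings have different strengths. Algorithm 1 has a constant independent of $d$, but its output need not be stationary. The output of Theorem 6 is stationary, but its bound grows like $\sqrt d$. We have not combined the two properties, optimized the constants or tested the algorithms numerically.

## Appendix A Density of primitive trains

We use the following facts about tuples of matrices under simultaneous similarity (Kempf and Ness, 1979; King, 1994; Procesi, 1976). A tuple is similar to a balanced one exactly when it is semisimple. The balanced tuples in such an orbit minimize the Frobenius norm and form one unitary orbit. Semisimple tuples with equal traces on all words are similar.

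*Proof of Lemma 7.* Let $C_i=\Lambda A_i$. Since $n\ge2$, there are irreducible tuples converging to $C$ whose first matrices have nonzero trace. Replace each by a similar balanced tuple. The norms do not increase, so a subsequence converges to a balanced tuple with the same word traces as $C$. This limit is unitarily similar to $C$.

Thus $C$ is a limit of irreducible balanced tuples with $\operatorname{tr}C_1\ne0$. The marginal $\rho_d$ depends continuously on the tuple wherever $\Lambda$ is invertible. It remains to show that such tuples define primitive trains.

Fix one, let $|z|=1$, and let $\mathcal E=\{V:\Phi(V)=zV\}$. For $V\in\mathcal E$,

$$\sum_i(A_iV-zVA_i)(A_iV-zVA_i)^*=\Phi(VV^*)-VV^*.$$

Applying $\langle\cdot\rangle$ gives zero, so $A_iV=zVA_i$. The same argument for $V^*$ gives $VA_i^*=zA_i^*V$.

By these identities and (2), both $\Lambda^2V$ and $V\Lambda^2$ lie in the eigenspace of the adjoint map $K\mapsto\sum_iA_i^*KA_i$ for the eigenvalue $\bar z$. That eigenspace has dimension $\dim\mathcal E$. Hence $\Lambda^2\mathcal E=\mathcal E\Lambda^2$.

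So $\mathcal E$ is invariant under the positive definite map $V\mapsto\Lambda^2V\Lambda^{-2}$, and therefore under its square root. It is thus spanned by matrices $V$ with $\Lambda V=tV\Lambda$ for some $t>0$. Each of these satisfies $C_iV=zt\,VC_i$.

By irreducibility, a nonzero such $V$ is invertible. Taking traces in $V^{-1}C_1V=ztC_1$ gives $zt=1$, so $z=t=1$. Schur's lemma then shows that $V$ is scalar.

The map $\Phi$ is power bounded, and we have shown that its only eigenvalue of modulus one is $1$, with eigenspace $\mathbb CI$. Hence $\Phi^t(Q)\to\langle Q\rangle I$. ∎
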